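# Maximum-Variance Input Selection Stalls Symmetry-Based Electron Microscope Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electron microscope can be calibrated without a reliable image model by locating the center of symmetry of an unknown even function. A recent method gives this function a symmetrized Gaussian process prior. It selects each input from $M$ random candidates by maximizing the posterior variance under the most likely center. We ask how fast this feedback loop converges, and whether more candidates help. We consider a zero prior mean and a large input range, of volume $V$ in lengthscale units. For fixed $M$ and accuracy $\varepsilon=V^{-\gamma}$ with $0<\gamma<1/2$, we prove that the loop needs $(V^M/\varepsilon^2)^{1/(M+1)}$ images, up to logarithmic factors. Each additional candidate therefore makes calibration polynomially slower. The lower bound holds for every estimator. The upper bound holds for every way of choosing among the candidates, so maximizing the variance is, up to logarithms, the worst possible choice. A simple rule that seeks mirror images of earlier inputs is the best possible in the same sense.

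## I. Introduction

Aberrations in a scanning transmission electron microscope (STEM) are diagnosed from images called Ronchigrams. Van Hulst, Heemels and Antunes [1] compress each image into a short latent vector, which is an unknown but even function of the aberration state. They model this function as a Gaussian process (GP) and estimate the state from the marginal likelihood. To speed up the procedure, they take each new image where the posterior variance is largest under the current estimate. Their theory concerns identifiability and gives no rate for this closed loop.

Earlier theory falls into two groups. The first estimates a center of symmetry or a shift, either from a completely observed noisy signal [2], [3] or from sparse samples [4]. It does not consider variance-driven feedback.

The second studies GP designs when the covariance is unknown. Designs that are good for prediction can be poor for estimating covariance parameters [5], [6], and expected improvement with estimated parameters can fail to converge [7]. Numerically, variance-based selection can be little better than random selection for checking a GP model [8]. The closest result is due to Wang [9]. For Matérn parameters in a fixed compact set, he bounds the cumulative predictive divergence of sequential maximum likelihood over $T$ steps by $O(\log^4T)$, under any sampling rule. He also shows that learning the function need not give proportional information about its covariance. His argument expands the predictor in finitely many features on the parameter set. Our parameter set contains about $V$ unrelated hypotheses, more than there are observations, so that approach gives no useful bound here.

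The failure we find resembles incomplete learning in certainty-equivalence control [10], although here it is caused by pure exploration. Only pairs of nearly mirrored inputs reveal the center. Once the estimate is roughly right, the mirror images of earlier inputs have low variance, and the rule stops visiting them.

This paper makes three contributions:

1. For every rule that selects among random candidates, we bound the attainable accuracy by the number of visits to locations that the current estimate regards as already observed.
2. We determine the convergence exponent of the maximum-variance rule for every fixed $M$, and prove that no selection rule has a worse exponent.
3. We give a replacement rule that is optimal up to logarithmic factors.

Section II defines the loop, Section III develops the information bound, and Section IV states the rates. Section V discusses their scope. All proofs appear in the supplementary material at the end.

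## II. Problem Formulation

### A. Observation Model and Symmetry

Let $x_0\in\mathbb R^n$ be the initial aberration and $s_t$ the cumulative input, called simply the input. The latent observations are
$$z_t=f(x_0+s_t)+\nu_t\in\mathbb R^\ell,\qquad t=1,\dots,T.$$
Put $\xi=-2x_0$. Since $f$ is even, an input $s$ and its *mirror image* $\xi-s$ have the same response. We work under four conditions.

- **(C1) Prior.** The coordinates of $f$ are independent centered GPs with kernel $k(x-x')+k(x+x')$, where $k(u)=e^{-|u|^2/2}$. The $\nu_t$ are independent $\mathcal N(0,\sigma^2I_\ell)$ with $\sigma>0$.
- **(C2) Range.** The inputs and $\xi$ lie in $S=[-R,R]^n$. We write $V=(2R)^n$ and $\lambda=\log V$.
- **(C3) Candidates.** At each step, $M$ independent uniform points of $S$ are drawn. A *selection rule* uses the past and these candidates to choose one of them as $s_t$.
- **(C4) Sparse sampling.** $MT\le V\lambda^{-3n}$.

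Condition (C1) is the model of [1] in normalized units, with zero prior mean and isotropic noise. Condition (C3) formalizes the random candidate search used there.

We fix $n,\ell,\sigma$ and let $V\to\infty$. Positive constants $c,C$ depend only on $n,\ell,\sigma$ unless stated otherwise. We write $P_\xi$ for the law of the experiment, averaged over $f$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the admissible parameters and rules.

### B. Estimation and Input Selection

Under a hypothesis $\zeta$ for $\xi$, the kernel in input coordinates is
$$\kappa_\zeta(s,s')=k(s-s')+k(s+s'-\zeta).$$
Let $\mathbf k=(\kappa_\zeta(s_i,s))_{i<t}$ and $\Sigma=(\kappa_\zeta(s_i,s_{i'}))_{i,i'<t}+\sigma^2I$, and let $Z$ have rows $z_i^\top$, $i<t$. The posterior mean and variance at $s$ are
$$m_t(\zeta;s)=Z^\top\Sigma^{-1}\mathbf k,\qquad v_t(\zeta;s)=\kappa_\zeta(s,s)-\mathbf k^\top\Sigma^{-1}\mathbf k.\tag{1}$$
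Given the past $\mathcal F_{t-1}$ and $s_t$, the observation $z_t$ has law $\mathcal N(m_t,(v_t+\sigma^2)I_\ell)$. The product of the first $t$ such densities is the marginal likelihood $L_t(\zeta)$.

The *estimate* $\hat\xi_t\in S$ is any measurable choice with $L_t(\hat\xi_t)\ge V^{-1}\max_SL_t$. This includes exact maximum likelihood. We put $\hat x_t=-\hat\xi_t/2$.

The *maximum-variance rule* of [1] selects a candidate that maximizes $v_t(\hat\xi_{t-1};\cdot)$, with ties broken arbitrarily. For $M=1$ it gives uniformly random inputs.

### C. Approach

Every selection rule satisfies
$$(|A|/V)^M\le P_\xi(s_t\in A\mid\mathcal F_{t-1})\le M|A|/V\tag{2}$$
for all sets $A\subseteq S$ determined by the past, where $|A|$ denotes volume. The left side is the probability that all candidates lie in $A$. As in balanced allocations [11], a rule that avoids $A$ attains it. We show that the information collected by the maximum-variance rule is governed by this lower limit.

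We measure the evidence against $\zeta$ at step $t$ by
$$d_t(\zeta)=|m_t(\zeta;s_t)-m_t(\xi;s_t)|^2+|v_t(\zeta;s_t)-v_t(\xi;s_t)|^2.$$

## III. Learning the Center from Mirror Pairs

### A. Structure of a Sparse Experiment

Call a quantity *negligible* if its size is at most $V^Ce^{-\lambda^2/2}$, and write $\doteq$ for equality up to such a quantity. Put $\rho=1/(1+\sigma^2)$. The first lemma describes the posterior at an unexplored point and near an isolated mirror image.

**Lemma 1.** *Let $\zeta\in\mathbb R^n$, $s\in S$ and $t\le T$. For the statements about $m_t$, assume $\max_i|z_i|\le\lambda$.*

*(a) Suppose $s$ is farther than $\lambda$ from $s_1,\dots,s_{t-1}$, and $\zeta-s$ is farther than $\lambda$ from $s_1,\dots,s_{t-1},s$. Then $m_t(\zeta;s)\doteq0$ and $v_t(\zeta;s)\doteq1$.*

*(b) Let $i<t$ and $u=s+s_i-\zeta$. Suppose $|u|\le3\lambda$, $|s-s_i|>4\lambda$, and every other input before time $t$ is farther than $4\lambda$ from both $s$ and $s_i$. Then*
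$$m_t(\zeta;s)\doteq\rho k(u)z_i,\qquad v_t(\zeta;s)\doteq1-\rho k(u)^2.$$

The next lemma says that a likely hypothesis must have predicted the past well. It uses a standard Hellinger argument [12], which is also the first step in [9].

**Lemma 2.** *W.h.p., $\max_t|z_t|\le\lambda$ and $\sum_{i\le t}d_i(\hat\xi_t)\le C\lambda$ for all $t\le T$.*

The third lemma says that no rule can create dense clusters or large additive patterns.

**Lemma 3.** *Let $j=\lceil3\lambda\rceil$. The following hold w.h.p.*

*(a) Every ball of radius $4\lambda^2$ contains fewer than $\lambda$ inputs.*

*(b) There are no $\zeta_1,\dots,\zeta_j,y_1,\dots,y_j\in S$ such that the $j^2$ points $\zeta_p-y_q$ are pairwise more than $4\lambda$ apart and each lies within $\lambda$ of an input.*

### B. An Information Bound for Every Selection Rule

Call step $t$ a *revisit* if $s_t$ is within $10\lambda$ of one of the points
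$$s_i,\qquad \hat\xi_{t-1}-s_i\quad(i<t),\qquad \hat\xi_{t-1}/2.$$
These are the earlier inputs, their predicted mirror images and the predicted center. Call all other steps *fresh*. Let $N$ be the number of revisits up to time $T$. It can be computed without knowing $\xi$.

**Theorem 4 (Accuracy Requires Revisits).** *Assume (C1)–(C4), take any selection rule, and put $\Lambda=1+\sup_{\xi\in S}\mathbb E_\xi N$. If $\xi$ is uniform on $S$, then every estimator $\tilde x$ satisfies*
$$|\tilde x-x_0|\ge\lambda^{-4}\Lambda^{-1/2}\quad\text{w.h.p.}$$

**Remark 5.** A fresh step can hit a true mirror image whenever the estimate is wrong. One might therefore expect the many wrong hypotheses to take turns as the estimate while information accumulates. However, a hypothesis that takes over late must explain almost all earlier mirror pairs by pairs of its own. Already $j$ such hypotheses would force the pattern excluded by Lemma 3(b). This is the main step of the proof.

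## IV. Results

### A. Maximizing the variance stalls calibration

**Theorem 6 (Stalling).** *Assume (C1)–(C4), use the maximum-variance rule, and let $\xi$ be uniform on $S$. Then every estimator $\tilde x$ satisfies*
$$|\tilde x-x_0|\ge\lambda^{-4}\left[2+T\left(\frac{C\lambda^nT}{V}\right)^{M}\right]^{-1/2}\quad\text{w.h.p.}$$
*In particular, if $M\ge\lambda$, the error is w.h.p. at least $\lambda^{-4}/2$ for each $T$ allowed by (C4).*

Because the bound covers all estimators, better processing of the same images cannot remove the stall.

### B. No selection rule is slower

**Theorem 7 (Matching Upper Bound).** *Assume (C1)–(C4) and fix $M$. There is a constant $C_M$ such that, for every selection rule and $T^{M+1}\ge C_M\lambda V^M$,*
$$|\hat x_T-x_0|\le C_M\left(\frac{\lambda V^M}{T^{M+1}}\right)^{1/2}\quad\text{w.h.p.}$$

Let $\varepsilon=V^{-\gamma}$ with $0<\gamma<1/2$. By Theorems 6 and 7, the number of images that the maximum-variance rule needs for accuracy $\varepsilon$ is
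$$\left(V^M/\varepsilon^2\right)^{1/(M+1)},$$
up to powers of $\lambda$. The exponent $(M+2\gamma)/(M+1)$ of $V$ increases strictly with $M$. For example, after $T=V^{2/3}$ images, random inputs give an error of about $V^{-1/6}$. Taking the more uncertain of two candidates leaves an error of at least $\lambda^{-C}$.

### C. Seeking mirror images is optimal

The *mirror rule* selects the first candidate within distance $1$ of some $\hat\xi_{t-1}-s_i$, $i<t$. If there is none, it selects the first candidate.

**Theorem 8 (Optimal Selection).** *Assume (C1)–(C4) and $T^2\ge C\lambda V$. The mirror rule achieves*
$$|\hat x_T-x_0|\le C\left(\frac{\lambda V}{MT^2}\right)^{1/2}\quad\text{w.h.p.}$$
*Conversely, if $\xi$ is uniform on $S$, every selection rule and estimator have error at least $c\lambda^{-4-n/2}(V/(MT^2))^{1/2}$ w.h.p.*

With the largest $M$ allowed by (C4), the mirror rule has error $T^{-1/2}$ up to logarithms. With the same candidates, and provided $M\ge\lambda$, the maximum-variance rule has error at least $\lambda^{-4}/2$.

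## V. Discussion

Posterior variance measures what an image will reveal about $f$ when the center is known. In a sparse experiment, almost every random input already has essentially the full prior variance. Maximization therefore raises the variance appreciably in only a vanishing fraction of the steps, and these include the steps that would have refined the center.

### A. Limitations and Future Work

The zero prior mean isolates the information supplied by symmetry. An accurate nonconstant mean supplies further information that our bounds do not cover. The experiments in [1] use a fitted mean and tens of images, and our asymptotic results do not contradict them. We also idealize the particle search in [1] by requiring a likelihood within a factor $V$ of the maximum.

The logarithmic factors are not optimized, and Theorem 6 does not prevent the rule from quickly reaching an accuracy of one lengthscale. Exact maximization over all of $S$ remains open, as does maximization of the variance of the full posterior mixture.

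### B. Applicability Beyond STEM

The proofs use no electron optics. They apply whenever a point reflection is estimated under (C1)–(C4). The revisit count $N$ also suggests a practical diagnostic, since it is observable and its expectation limits the accuracy of every estimator.

### C. Conclusion

Choosing among $M$ candidates can multiply the information from random inputs by about $M$, or reduce it by a factor of about $(V/T)^{M-1}$. The mirror rule attains the first extreme, and the maximum-variance rule attains the second.

## Supplementary Material

Throughout, $V$ is sufficiently large. We use two bounds for adapted indicators $I_1,\dots,I_T$ with conditional means $p_t$:
$$P\Big(\sum I_t\le\tfrac\mu2,\ \sum p_t\ge\mu\Big)\le e^{-\mu/8},\tag{3}$$
$$P\Big(\sum I_t\ge q\Big)\le(eT\bar p/q)^q\quad\text{if all }p_t\le\bar p.\tag{4}$$
The first follows from the supermartingale $2^{-\sum I_t}e^{\sum p_t/2}$. The second, for integer $q$, is a union bound over $q$-element sets of times.

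### A. Proof of Lemma 1

Each kernel term whose argument has norm above $\lambda$ is at most $e^{-\lambda^2/2}$. We have $\|\Sigma^{-1}\|\le\sigma^{-2}$ and $T\le V$. By the resolvent identity, deleting any symmetric collection of such terms changes (1) negligibly.

In case (a), this deletes $\mathbf k$ and the term $k(2s-\zeta)$.

In case (b), $\zeta-s=s_i-u$ and $\zeta-s_i=s-u$. Hence every term involving $s$ or $s_i$ can be deleted, except $k(0)$ on the diagonal and the cross term $k(u)$. What remains is regression on the single observation $z_i$, whose coordinates have variance $1+\sigma^2$. ∎

### B. Proof of Lemma 2

The supremum of $|f|$ on a unit cube has bounded mean and Gaussian tails, uniformly in the cube, by the Dudley and Borell–TIS inequalities [14]. A union bound over $CV$ cubes and $T$ noise vectors gives $\max_t|z_t|\le\lambda$ w.h.p.

The Hellinger affinity $\int\sqrt{pp'}$ of $\mathcal N(m,aI_\ell)$ and $\mathcal N(m',a'I_\ell)$ is
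$$\left(\frac{2\sqrt{aa'}}{a+a'}\right)^{\ell/2}\exp\left(-\frac{|m-m'|^2}{4(a+a')}\right).$$
For $a,a'\in[\sigma^2,\sigma^2+2]$, it is at most $\exp(-c|m-m'|^2-c|a-a'|^2)$. Thus, for fixed $\zeta$,
$$\sqrt{L_t(\zeta)/L_t(\xi)}\,\exp\Big(c\sum_{i\le t}d_i(\zeta)\Big)$$
is a nonnegative $P_\xi$-supermartingale starting at $1$. The probability that it ever exceeds $V^B$ is at most $V^{-B}$.

The entries of $\mathbf k$ and $\Sigma$ are $1$-Lipschitz in $\zeta$, and $\|\Sigma^{-1}\|\le\sigma^{-2}$. When $\max_t|z_t|\le\lambda$, both $\log L_t$ and $\sum_{i\le t}d_i$ are therefore $V^C$-Lipschitz. Fix a deterministic net $\mathcal Z\subset S$ of size $V^{C'}$, so fine that rounding to it changes these functions by $o(1)$. A union bound with $B=C'+1$ gives, w.h.p., for all $t\le T$ and $\zeta\in S$,
$$\tfrac12\log\frac{L_t(\zeta)}{L_t(\xi)}+c\sum_{i\le t}d_i(\zeta)\le B\lambda+1.$$
At $\zeta=\hat\xi_t$, the first term is at least $-\lambda/2$. ∎

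### C. Proof of Lemma 3

Take a $\lambda/4$-net of $S$ with at most $V$ points.

(a) A ball of radius $4\lambda^2$ that meets $S$ lies in a ball of radius $9\lambda^2$ about a net point. By (2), (4) and (C4), the larger ball contains $\lceil\lambda\rceil$ or more inputs with probability at most $(C\lambda^{-n})^{\lambda}=o(1/V)$. Sum over the net.

(b) Given such a configuration, round each $\zeta_p$ and $y_q$ to the net. The balls of radius $3\lambda/2$ about the $j^2$ rounded differences are disjoint, and each contains an input. For fixed net points, sum (2) over the distinct times at which the balls are hit. This bounds the probability by $(CMT\lambda^n/V)^{j^2}\le e^{-j^2}$. There are at most $V^{2j}$ choices of net points, and $V^{2j}e^{-j^2}\le e^{-j\lambda}$. ∎

### D. Proof of Theorem 4

In Steps 1–3, we work on the events of Lemmas 2 and 3 and fix $h$ with $|h|\le1/\lambda$.

*Step 1: Classifying the steps.* Inputs at fresh steps are pairwise more than $10\lambda$ apart. We distinguish three kinds of step.

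- A fresh step $t$ is *idle* if $\xi-s_t$ is farther than $2\lambda$ from $s_1,\dots,s_t$.
- A fresh step $t$ is *paired* if some $s_i$, $i<t$, is within $2\lambda$ of $\xi-s_t$, and no other input before time $t$ is within $4\lambda$ of $s_i$.
- Every other step, including every revisit, is *exceptional*.

There are at most $C(N+1)$ exceptional steps. Indeed, at most one fresh step has $|2s_t-\xi|\le2\lambda$. For any other fresh exceptional step, there is an earlier input within $2\lambda$ of $\xi-s_t$, and a second earlier input within $4\lambda$ of that one. The later of these two is a revisit and lies within $6\lambda$ of $\xi-s_t$. Since fresh inputs are separated, each revisit serves at most $C$ steps in this way.

For a paired step, put $u_t=s_t+s_i-\xi$ and define its *weight*
$$w_t=\frac{k(u_t)^2|z_i|^2+k(u_t)^4}{2\lambda^2}\le1.$$

*Step 2: The paired steps have total weight at most $j^3+3j+1$.* Say that $\zeta$ *misses* a paired step $t$ if $\zeta-s_t$ is farther than $\lambda$ from $s_1,\dots,s_t$. In that case Lemma 1(a) applies to $\zeta$ and Lemma 1(b) to $\xi$, so $d_t(\zeta)\doteq2\rho^2\lambda^2w_t$. Lemma 2 then gives:

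(i) The paired steps before time $t$ that $\hat\xi_{t-1}$ misses have total weight at most $C/\lambda\le1$.

A paired step $t$ is fresh, so every $\zeta$ within $8\lambda$ of $\hat\xi_{t-1}$ misses it. Consider the paired steps whose estimates $\hat\xi_{t-1}$ lie in a given ball of radius $4\lambda$. The estimate at the last of them misses all of them. As in eluder-dimension arguments [13], (i) gives:

(ii) The paired steps whose estimates lie in one ball of radius $4\lambda$ have total weight at most $2$.

Suppose the total weight exceeds $j^3+3j+1$. Let $\mathcal B$ be the shortest initial segment of paired steps with weight at least $j^3+j$. The later paired steps have weight above $2j$. Among their estimates, take a maximal subset with pairwise distances above $4\lambda$. The balls of radius $4\lambda$ about its points cover all these estimates. By (ii), it contains at least $j$ points $\zeta_1,\dots,\zeta_j$.

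By (i), each $\zeta_p$ misses weight at most $1$ in $\mathcal B$. Hence at least $j^3$ steps of $\mathcal B$ are missed by none of them. Choose $y_1,\dots,y_j$ greedily from the inputs of these steps. After choosing $y$, discard all inputs within $4\lambda$ of a point $y+\zeta_p-\zeta_{p'}$. Each such ball contains at most one fresh input, so each choice discards at most $j^2$ inputs, and $j$ choices are possible.

The points $\zeta_p-y_q$ are now pairwise more than $4\lambda$ apart. Each is within $\lambda$ of an input, because $\zeta_p$ does not miss the step of $y_q$. This contradicts Lemma 3(b).

*Step 3: Sensitivity to a small shift.* At an idle step, Lemma 1(a) applies to both $\xi$ and $\xi+h$, so $d_t(\xi+h)\doteq0$.

At a paired step, Lemma 1(b) applies to both. Since $|u_t|\le2\lambda$ and $|h|\le1/\lambda$,
$$|k(u_t-h)-k(u_t)|=k(u_t)\,\big|e^{u_t\cdot h-|h|^2/2}-1\big|\le C\lambda|h|\,k(u_t).$$
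Thus $d_t(\xi+h)\le C\lambda^4|h|^2w_t$, up to a negligible term.

At an exceptional step, form a graph on $s_1,\dots,s_t$ by joining $s$ and $s'$ when $|s-s'|\le2\lambda$ or $|s+s'-\xi|\le2\lambda$. A vertex at graph distance $g$ from $s_t$ lies within $2\lambda g$ of $s_t$ or of $\xi-s_t$. If the component of $s_t$ had at least $2\lambda$ vertices, then at least $2\lambda$ of them would lie in two balls of radius $4\lambda^2$. By Lemma 3(a), its size is therefore $D<2\lambda$.

Under both hypotheses, terms between components can be deleted as in the proof of Lemma 1. Within the component, $\|Z\|\le\lambda\sqrt D$ and $|\mathbf k|\le2\sqrt D$. Shifting $\xi$ by $h$ changes $\kappa_\xi(s_t,s_t)$ by at most $|h|$, $\mathbf k$ by at most $\sqrt D|h|$, and $\Sigma^{-1}$ by at most $\sigma^{-4}D|h|$. By (1), $d_t(\xi+h)\le C\lambda^6|h|^2$, up to a negligible term.

Summing these bounds with Steps 1 and 2 gives
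$$\sum_{t\le T}d_t(\xi+h)\le C|h|^2(\lambda^7+\lambda^6N)+V^{-1}.\tag{5}$$

*Step 4: Nearby centers are indistinguishable.* Fix an integer $K$, put $\delta=\lambda^{-4}\Lambda^{-1/2}$, and let $|h|\le4K\delta$. Markov's inequality gives $N\le\lambda\Lambda$ w.h.p. The sum in (5) is therefore w.h.p. at most $\eta=CK^2/\lambda$.

Define a law $Q$ for the experiment as follows. Draw $z_t$ from its predictive law under $\xi$ as long as $\sum_{i\le t}d_i(\xi+h)\le\eta$, and under $\xi+h$ afterwards. This is well defined because $d_t$ is known before $z_t$ is drawn. Then $\|P_\xi-Q\|_{\rm TV}=o(1)$.

The Kullback–Leibler divergence between the two predictive laws is at most $Cd_t(\xi+h)$. The chain rule gives $\mathrm{KL}(Q\|P_{\xi+h})\le C\eta$. By Pinsker's inequality, $\|P_\xi-P_{\xi+h}\|_{\rm TV}=o(1)$, uniformly in $\xi\in S$. This does not require $\xi+h\in S$.

Put $\tilde\xi=-2\tilde x$ and $\psi(\zeta)=P_\zeta(|\tilde\xi-\zeta|<2\delta)$. For a unit vector $e$, the open balls of radius $2\delta$ about $\xi+4i\delta e$, $i=1,\dots,K$, are disjoint. Hence
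$$\sum_{i=1}^K\psi(\xi+4i\delta e)\le1+o(1).$$
Average over $\xi\in S$. Each translation changes the average of $\psi$ by $O(K\delta/R)$, so $P(|\tilde x-x_0|<\delta)\le1/K+o(1)$. Since $K$ is arbitrary, the theorem follows. ∎

### E. Proof of Theorem 6

Write $\zeta=\hat\xi_{t-1}$. By (2) and (C4), the expected number of steps with $|s_t-\zeta/2|\le10\lambda$ is at most $CMT\lambda^n/V\le1$.

At any other revisit, $k(2s_t-\zeta)\le e^{-200\lambda^2}$, and some earlier input has $\kappa_\zeta(s_i,s_t)\ge e^{-50\lambda^2}$. Conditioning on $z_i$ alone leaves at least as much variance as conditioning on all the data. Therefore
$$v_t(\zeta;s_t)\le1+e^{-200\lambda^2}-\frac{e^{-100\lambda^2}}{2+\sigma^2}.$$
If a candidate $s$ is farther than $11\lambda$ from all $s_i$ and $\zeta-s_i$, $i<t$, then (1) gives
$$v_t(\zeta;s)\ge1-4\sigma^{-2}Te^{-121\lambda^2}>v_t(\zeta;s_t).$$
Such a revisit thus requires all $M$ candidates to lie in a set of volume at most $C\lambda^nT$ that is determined by the past. Consequently,
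$$\mathbb E_\xi N\le1+T(C\lambda^nT/V)^M,$$
and Theorem 4 applies. If $M\ge\lambda$, then (C4) bounds the last term by $Te^{-\lambda}\le1$. ∎

### F. Proofs of Theorems 7 and 8

Let $S_\xi$ be the set of $b\in S$ for which the unit ball about $\xi-b$ lies in $S$. It is a box with sides at least $R-1$, so $|S_\xi|\ge3^{-n}V$.

**Lemma 9.** *Suppose $T\ge\sqrt V$ and $P_\xi(s_t\in S_\xi\mid\mathcal F_{t-1})\ge p_0$ for all $t$, with $p_0>0$ fixed. Fix $\zeta\in S$ such that $\Delta=\xi-\zeta$ has $|\Delta|\ge1/V$. There are sets $G_t\subseteq S$, determined by $\mathcal F_{t-1}$, with the following properties, where $c$ may depend on $p_0$.*

*(a) Every $s\in G_t$ is within $1/2$ of some $\xi-s_i$, $i<t$, and satisfies*
$$|v_t(\zeta;s)-v_t(\xi;s)|\ge c\min(1,|\Delta|).$$

*(b) With probability at least $1-e^{-V^{1/4}}$, we have $|G_t|\ge cT$ for all $T/2<t\le T$.*

*Proof.* Call step $t$ an *accident* if $s_t$ is within $5\lambda$ of $\xi/2$, of $\xi-\zeta/2$, or of one of $s_i$, $\xi-s_i$, $s_i\pm\Delta$ with $i<t$.

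An input $b=s_i$, $i<t$, is *usable at time $t$* if it lies in $S_\xi$, step $i$ is not an accident, and no $s_{i'}$ with $i<i'<t$ is within $5\lambda$ of $b$, $\xi-b$ or $b-\Delta$. Then all other inputs before time $t$ are farther than $5\lambda$ from these three points. Moreover, $|2b-\xi|>10\lambda$ and $|2(\xi-b)-\zeta|>10\lambda$.

Let $U=\{u:|u|\le1/2,\ u\cdot\Delta\ge|\Delta|/4\}$, which has volume at least $c$. Let $G_t$ be the union of the disjoint sets $\xi-b+U$ over all usable $b$.

(a) Take $s=\xi-b+u\in G_t$. Lemma 1(b) gives $v_t(\xi;s)\doteq1-\rho e^{-|u|^2}$. If $|\Delta|>2\lambda$, then Lemma 1(a) gives $v_t(\zeta;s)\doteq1$, which suffices. Otherwise Lemma 1(b) gives $v_t(\zeta;s)\doteq1-\rho e^{-|u+\Delta|^2}$, and
$$e^{-|u|^2}-e^{-|u+\Delta|^2}\ge e^{-1/4}\big(1-e^{-|\Delta|/2}\big).$$
The negligible errors are absorbed because $|\Delta|\ge1/V$.

(b) By (2), each step is an accident with conditional probability at most $C\lambda^{-2n}$. By (3) and (4), outside an event of probability $e^{-V^{1/4}}$, there are at most $T/\lambda$ accidents, and at least $p_0T/5$ of the first $\lfloor T/2\rfloor$ inputs lie in $S_\xi$.

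A later input that makes an earlier one unusable is itself an accident. It affects at most $C$ non-accident inputs, since these are more than $5\lambda$ apart. At least $p_0T/5-CT/\lambda$ inputs are therefore usable at each time $t>T/2$. ∎

We now turn Lemma 9 into an error bound. Let $\beta\le1$ satisfy $\beta T\ge C\lambda$. Suppose that w.h.p., simultaneously for all $\zeta$ and all $t>T/2$ with $|G_t|\ge cT$,
$$P_\xi(s_t\in G_t\mid\mathcal F_{t-1})\ge\beta.\tag{6}$$
Apply Lemma 9(b) and (3), with $\mu=\beta T/2$, to each point of the net $\mathcal Z$ from Part B at distance at least $1/V$ from $\xi$. A union bound shows that w.h.p., for each such $\zeta$, at least $\beta T/4$ steps have $s_t\in G_t$. Lemma 9(a) and the Lipschitz bound of Part B then give
$$\sum_{t\le T}d_t(\zeta)\ge c\beta T\min(1,|\zeta-\xi|^2)-1\quad\text{for all }\zeta\in S.\tag{7}$$
For $|\zeta-\xi|\le2/V$ this is trivial, as the right side is negative. Comparing (7) with Lemma 2, and taking the constant in $\beta T\ge C\lambda$ large enough, yields
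$$|\hat\xi_T-\xi|^2\le\frac{C\lambda}{\beta T}\quad\text{w.h.p.}\tag{8}$$

*Proof of Theorem 7.* By (2), Lemma 9 applies with $p_0=3^{-nM}$, and (6) holds with $\beta=(cT/V)^M$. Now use (8). ∎

*Proof of Theorem 8.* Let $W_t$ be the set of points of $S$ within distance $1$ of some $\hat\xi_{t-1}-s_i$, $i<t$. By (C4), any $M-1$ given candidates all avoid $W_t$ with probability at least $1/2$. The conditional density of $s_t$ under the mirror rule is therefore at least $1/(2V)$ on $S$ and at least $M/(2V)$ on $W_t$. In particular, Lemma 9 applies with $p_0=3^{-n}/2$.

First use (7) with horizon $\lfloor T/2\rfloor$ and $\beta=cT/V$. Since $T^2\ge C\lambda V$, Lemma 2 shows that w.h.p. $|\hat\xi_t-\xi|\le1/2$ for all $t\ge\lfloor T/2\rfloor$. On this event, Lemma 9(a) gives $G_t\subseteq W_t$ for all $t>T/2$. Hence (6) holds at horizon $T$ with $\beta=cMT/V$, and (8) gives the upper bound.

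For any selection rule, (2) gives $\mathbb E_\xi N\le C\lambda^nMT^2/V$. The lower bound follows from Theorem 4. ∎
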